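# Residual processes for testing monotonicity – a short proof of weak convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Neumeyer based tests for monotonicity of a regression function on six empirical processes of residuals from a rearranged local linear estimator. We give a short proof that these processes have Gaussian limits. The setting is theirs: a smooth regression function with positive derivative, errors that are independent of the covariates and have a smooth density and four moments, and undersmoothing bandwidths. The local linear fit is understood to be nondegenerate, as it is for every nonnegative kernel. Apart from textbook facts, the proof uses only Bernstein's inequality and Donsker's theorem. It needs no derivatives of the regression estimators and no entropy bounds for smooth function classes. It also corrects three covariance formulas in the 2010 version of the theorem.

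AMS Classification: 62G10, 62G08, 62G30

Keywords and Phrases: Bernstein's inequality, monotone rearrangements, nonparametric regression, residual processes, sample splitting

## 1 Introduction

Let $m$ be the regression function in a nonparametric model, and suppose that the hypothesis
$$H_0:\ m \text{ is increasing}$$
is to be tested. Procedures for this problem were developed by Bowman, Jones and Gijbels (1998), Hall and Heckman (2000) and Ghosal, Sen and van der Vaart (2000), among others. Birke and Neumeyer (2010), henceforth BN, form residuals from the increasing estimator $\hat m_I$ of Dette, Neumeyer and Pilz (2006) and accumulate their signs, positive parts or ranks along the covariate. Their main result, Theorem 4.1, gives Gaussian limits for six such processes when $m'>0$. Birke, Neumeyer and Volgushev (2016) treat a related process in quantile regression, with an unsmoothed rearrangement and with the boundary trimmed.

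The main difficulty is that $\hat m_I$ depends on the observations at which it is evaluated. BN follow the method of Akritas and Van Keilegom (2001). They estimate the derivative of $\hat m_I$ and its Hölder modulus, and then apply bracketing entropy bounds. They also draw on expansions of the inverse estimator from Dette, Neumeyer and Pilz (2006) and Birke and Dette (2007, 2008), and on a residual process expansion from Neumeyer and Van Keilegom (2009). We know of no other proof of their theorem. Müller, Schick and Wefelmeyer (2004) avoid entropy for an unconstrained estimator, but they smooth the residual distribution function and use exponential inequalities for degenerate $U$-statistics.

The proof given here rests on two observations.

First, for a nonnegative smoothing kernel, $\hat m_I$ is the quantile function of $\hat m(U)+b_nZ$. Here $\hat m$ is the unconstrained estimator, $U$ is uniform, and $Z$ is centered noise. So $\hat m_I(U)$ and $\hat m(U)+b_nZ$ have the same law. Evaluating one test function on both shows that the integrals of $\hat m_I$ and $\hat m$ agree up to a quadratic error.

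Second, the sample can be divided into groups so small that deleting one moves $\hat m$ by only $o(n^{-1/2})$. Quantile functions inherit this stability. By monotonicity, each group's contribution is then enclosed between two sums of conditionally independent terms. The groups are few enough that Bernstein's bounds for these sums can simply be added. The outcome is a single expansion, Lemma A.4, from which all six limits follow.

Several ingredients are known. The contraction property of rearrangements is classical; see Lieb and Loss (2001) and, in statistics, Neumeyer (2007) and Chernozhukov, Fernández-Val and Galichon (2009). Conditioning on the rest of the sample is the device behind sample splitting (Schick, 1986; Chernozhukov et al., 2018), although here the split occurs only in the proof. Closest in spirit are Chen, Syrgkanis and Austern (2022), who replace Donsker conditions by leave-one-out stability for finitely many moment functions. Monotone enclosures are standard for residuals in linear models (Koul, 2002).

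Sections 2 and 3 recall the model and the processes. Section 4 states the theorem and explains the corrections, and Section 5 concludes. The proofs are in the appendix and use no lemma of BN. All comparisons refer to the version of BN dated April 6, 2010; we have not checked the journal version.

## 2 Model and assumptions

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, with $Y_i=m(X_i)+\varepsilon_i$. Let $\hat m$ be the local linear estimator with kernel $K$ and bandwidth $h=h_n$. Given a second kernel $k$ and a bandwidth $b=b_n$, put
$$H_g(y)=\frac1b\int_0^1\!\int_{-\infty}^y k\Big(\frac{g(v)-u}{b}\Big)du\,dv,\qquad Tg(x)=\inf\{y: H_g(y)\ge x\},\quad 0<x<1. \tag{2.1}$$
The increasing estimator is $\hat m_I=T\hat m$. The assumptions are those of BN.

**(A1)** The distribution function $F_X$ of $X_1$ has support $[0,1]$, on which its density $f_X$ is bounded away from zero. Both $f_X$ and $m$ are twice continuously differentiable there.

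**(A2)** The kernels $K$ and $k$ are of order 2, symmetric and twice continuously differentiable, and vanish outside $(-1,1)$.

**(A3)** We have $h,b\to0$ and $nh,nb\to\infty$. For some $\delta\in(0,\frac12)$, each of the following tends to zero:
$$nh^4,\qquad nb^4,\qquad \frac{b^2\log h^{-1}}{h},\qquad \frac{\log h^{-1}}{nh^3b^{4\delta}},\qquad \frac{\log h^{-1}}{nhb^2}.$$

**(A4)** The error $\varepsilon_1$ is independent of $X_1$ and has mean zero, variance $\sigma^2>0$ and a finite fourth moment. Its distribution function $F$ is strictly increasing. Its density $f$ is bounded and has a bounded continuous derivative.

**(A5)** $F(0)=\frac12$.

**(A6)** The errors are normal.

Conditions (A1)–(A4) are always in force. We make explicit one convention that underlies uniform rates for the local linear estimator on $[0,1]$, including those used by BN. The fit is *nondegenerate*, meaning that the matrices
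$$\int_{-c}^1K(u)(1,u)^\top(1,u)\,du,\qquad 0\le c\le1,$$
are invertible. This is automatic when $K\ge0$. No sign condition is imposed on $k$.

For large $n$, (A3) gives $nh^3\ge b^{-4\delta}\ge n^\delta$. Hence
$$nh^4\to0,\qquad nb^4\to0,\qquad nh^3/(\log n)^7\to\infty. \tag{2.2}$$

## 3 Test statistics

Write $\hat\varepsilon_i=Y_i-\hat m(X_i)$ and $\hat\varepsilon_{i,I}=Y_i-\hat m_I(X_i)$. Let $\hat F_X$ and $\hat F$ be the empirical distribution functions of the $X_i$ and the $\hat\varepsilon_i$. Put
$$e^+=\max(e,0),\qquad \hat\sigma^2=\frac1n\sum_i\hat\varepsilon_i^2,\qquad \hat R_{i,I}=\frac1n\sum_l I\{\hat\varepsilon_{l,I}\le\hat\varepsilon_{i,I}\}.$$
The test statistics of BN are the supremum norms over $t\in[0,1]$ of
$$\begin{aligned}
S_n(t)&=\frac1{\sqrt n}\sum_i\Big(I\{\hat\varepsilon_{i,I}>0\}-\tfrac12\Big)I\{X_i\le t\},\\
V_n(t)&=\frac1{\sqrt n}\sum_i\Big(\hat\varepsilon_{i,I}^{\,+}-\frac{\hat\sigma}{\sqrt{2\pi}}\Big)I\{X_i\le t\},\\
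R_n(t)&=\frac1{\sqrt n}\sum_i\Big(\hat R_{i,I}I\{\hat\varepsilon_{i,I}>0\}-\tfrac38\Big)I\{X_i\le t\},
\end{aligned}$$
and of three variants $\tilde S_n,\tilde V_n,\tilde R_n$. In the variants, the centerings $\frac12$, $\hat\sigma/\sqrt{2\pi}$ and $\frac38$ are replaced by, respectively,
$$1-\hat F(0),\qquad \frac1n\sum_l\hat\varepsilon_l^{\,+},\qquad \tfrac12\big(1-\hat F(0)^2\big).$$

## 4 Main asymptotic results

Let $p=F(0)$ and $\lambda=pf(0)+E[f(\varepsilon_1)I\{\varepsilon_1>0\}]$. The limits are governed by the functions
$$\begin{aligned}
a_S(e)&=I\{e>0\}-(1-p)-f(0)e,\\
a_V(e)&=e^+-E\varepsilon_1^+-(1-p)e,\\
a_R(e)&=F(e)I\{e>0\}-\tfrac12(1-p^2)-\lambda e.
\end{aligned}$$
At $e=\varepsilon_1$ these have mean zero. Expanding the squares gives their variances:
$$\begin{aligned}
v_S&=p(1-p)+\sigma^2f(0)^2+2f(0)E[\varepsilon_1I\{\varepsilon_1\le0\}],\\
v_V&=(2p-1)E[\varepsilon_1^2I\{\varepsilon_1>0\}]-(E\varepsilon_1^+)^2+\sigma^2(1-p)^2,\\
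v_R&=\tfrac13(1-p^3)-\tfrac14(1-p^2)^2+\sigma^2\lambda^2-2\lambda E[\varepsilon_1F(\varepsilon_1)I\{\varepsilon_1>0\}].
\end{aligned}$$
Finally, let $c_X(s,t)=F_X(s\wedge t)-F_X(s)F_X(t)$.

**Theorem 4.1** *Suppose that (A1)–(A4) hold, that the local linear fit is nondegenerate, and that $m'>0$ on $[0,1]$. Then each process below converges weakly in $\ell^\infty([0,1])$ to a centered Gaussian process with the stated covariance.*

| | Process | Further assumption | Covariance at $(s,t)$ |
|---|---|---|---|
| (i) | $S_n$ | (A5) | $v_SF_X(s\wedge t)$ |
| (ii) | $\tilde S_n$ | none | $v_S\,c_X(s,t)$ |
| (iii) | $V_n$ | (A6) | $v_VF_X(s\wedge t)-\frac{\sigma^2}{4\pi}F_X(s)F_X(t)$ |
| (iv) | $\tilde V_n$ | none | $v_V\,c_X(s,t)$ |
| (v) | $R_n$ | (A5) | $v_R\,c_X(s,t)+\frac14v_SF_X(s)F_X(t)$ |
| (vi) | $\tilde R_n$ | none | $v_R\,c_X(s,t)$ |

*Under (A6), $v_S=\frac14-\frac1{2\pi}$ and $v_V=\sigma^2v_S$.*

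**Remark 4.2** Parts (i)–(iii) agree with BN. The covariances printed there in (iv)–(vi) need correction.

In (iv) and (vi), BN have $I\{\varepsilon_1\le0\}$ where our formulas for $v_V$ and $v_R$ display $I\{\varepsilon_1>0\}$. The linear expansions in their proofs agree with ours, so the slip lies only in evaluating the variances.

In (v), both coefficients differ. In particular, BN have $\frac1{16}$ in place of $\frac14v_S$. This can be checked at $t=1$. If there are no ties and $N$ of the $\hat\varepsilon_{i,I}$ are nonpositive, the positive ones have ranks $N+1,\dots,n$. Summing these ranks gives $R_n(1)=\frac12S_n(1)+o_P(1)$. For normal errors, part (i) thus forces the limit variance $\frac1{16}-\frac1{8\pi}$.

**Remark 4.3** When $k\ge0$, the proof uses (A3) only through (2.2). No lower bound on $b$ is then needed. The same proof covers the unsmoothed rearrangement, which corresponds to $b=0$.

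## 5 Conclusion

Under the assumptions of Theorem 4.1, the limits depend on few properties of the monotonization. It is Lipschitz in the supremum norm, it nearly fixes $m$, and it preserves integrals up to a quadratic error. For a signed kernel, the first property is needed only away from the boundary. The stability of the local linear estimator under deletion of a small group of observations does the rest.

## A Proofs

Throughout, $n$ is large and $\|\cdot\|$ is the supremum norm on $(0,1)$. The letter $C$ denotes constants depending only on the model and the kernels. For a function $a$, put
$$W_n[a](t)=\frac1{\sqrt n}\sum_i a(\varepsilon_i)I\{X_i\le t\}.$$
We use two classical results.

*Bernstein's inequality* (van der Vaart and Wellner, 1996, Lemma 2.2.9). Let $\xi_i$ be independent and centered, with $|\xi_i|\le A$ and $\sum\operatorname{Var}\xi_i\le v$. Then $P(|\sum\xi_i|>\sqrt{2vs}+As)\le2e^{-s}$ for $s>0$. In particular, polynomially many such sums are simultaneously at most $C(\sqrt{v\log n}+A\log n)$ in absolute value, outside an event of probability at most $n^{-2}$.

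*Donsker's theorem.* The empirical process of the errors converges weakly to a Brownian bridge composed with $F$. In the marked form (Stute, 1997, Theorem 1.1), if $Ea(\varepsilon_1)=0$ and $v=Ea(\varepsilon_1)^2<\infty$, then $W_n[a]$ converges weakly in $\ell^\infty([0,1])$ to a continuous centered Gaussian process with covariance $vF_X(s\wedge t)$.

Define
$$r=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad M=\Big\lceil\frac{(\log n)^2}{h}\Big\rceil,\qquad \tau=n^{1/6},\qquad \eta=(n\log n)^{-1/2}+h^2.$$
By (2.2),
$$\eta+(r+b)^2=o(n^{-1/2}),\qquad \frac r{\sqrt M}+\tau r^2\le C\eta,\qquad Mr\log n\to0. \tag{A.1}$$
Since $r\ge n^{-1/2}$, we also have $\eta\le r$ and $M\log n=o(\sqrt n)$.

Sections A.1 and A.2 treat the usual case $k\ge0$. Section A.3 removes this restriction.

### A.1 Auxiliary results

Let $U$ be uniform on $(0,1)$ and put $\mu(y)=P(m(U)\le y)$. Because $\min m'>0$, the function $\mu$ is Lipschitz and $\mu(m(x))=x$.

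**Lemma A.1** *For bounded measurable functions $g,\tilde g$ and all $t\in[0,1]$,*
$$\|Tg-T\tilde g\|\le C\|g-\tilde g\|,\qquad \|Tm-m\|\le Cb,\qquad \Big|\int_0^t(Tg-g)\,dF_X\Big|\le C(\|g-m\|+b)^2. \tag{A.2}$$

**Proof of Lemma A.1.** Let $Z$ have density $k$ and be independent of $U$. By (2.1), $Tg$ is the quantile function of $g(U)+bZ$, while $m$ is that of $m(U)$. If two random variables differ by at most $c$, so do their quantile functions. This proves the first two bounds with $C=1$.

Put $\rho=\|g-m\|+b$ and
$$\Phi_t(y)=\int_0^yf_X(\mu(s))I\{s\le m(t)\}\,ds.$$
The integrand is a bounded Lipschitz function cut off at $m(t)$. Hence, for $|w|\le\rho$,
$$\big|\Phi_t(m(x)+w)-\Phi_t(m(x))-wf_X(x)I\{x\le t\}\big|\le C\rho^2+C\rho I\{|m(x)-m(t)|\le\rho\}. \tag{A.3}$$
At $x=U$ the right side has mean at most $C\rho^2$. Apply this with
$$w_1=Tg(U)-m(U)\qquad\text{and}\qquad w_2=g(U)+bZ-m(U),$$
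both bounded by $\rho$. Since $m(U)+w_1$ and $m(U)+w_2$ have the same law, subtraction gives
$$\big|E[(w_1-w_2)f_X(U)I\{U\le t\}]\big|\le C\rho^2.$$
As $EZ=0$, this is the third bound. $\square$

Divide the indices into the groups
$$B_0=\{i:|\varepsilon_i|>\tau\},\qquad B_j=\{i: i\equiv j\ (\mathrm{mod}\ M),\ |\varepsilon_i|\le\tau\},\quad j=1,\dots,M.$$
We have $P(|\varepsilon_1|>\tau)\le Cn^{-2/3}$, so $|B_0|=O_P(n^{1/3})$. For $j\ge1$ we have $|B_j|\le2n/M$.

Let $P_0$ be the law of $(X_1,\varepsilon_1)$, and $Q$ its conditional law given $|\varepsilon_1|\le\tau$. For $j\ge1$, let $\mathcal F_j$ be generated by the set $B_j$ and the observations outside it. Given $\mathcal F_j$, the pairs $(X_i,\varepsilon_i)$, $i\in B_j$, are independent with law $Q$.

With $u_i=(X_i-x)/h$ and $\kappa(u)=K(u)(1,u)^\top$, put
$$\hat\Gamma(x)=\frac1{nh}\sum_i\kappa(u_i)(1,u_i),\qquad \zeta(x)=\frac1{nh}\sum_i\kappa(u_i)\varepsilon_i,\qquad \zeta_j(x)=\frac1{nh}\sum_{i\in B_j}\kappa(u_i)\varepsilon_i.$$
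Uniformly in $x$,
$$\Gamma(x):=E\hat\Gamma(x)=f_X(x)\int_{-x/h}^{(1-x)/h}\kappa(u)(1,u)\,du+O(h).$$
By nondegeneracy and compactness, $\Gamma^{-1}$ is uniformly bounded. Its first row $\gamma$ satisfies $f_X\gamma=(1,0)+O(h)$ on $[h,1-h]$. The function
$$m_j=m+\gamma(\zeta-\zeta_j)$$
is $\mathcal F_j$-measurable. It plays the role of the estimator with group $j$ deleted.

**Lemma A.2**

*(a) With probability tending to one,*
$$\|\hat m-m\|\le Cr,\qquad \|\hat m-m-\gamma\zeta\|\le C\eta,\qquad \max_{1\le j\le M}\|\hat m-m_j\|\le C\eta.$$

*(b) Uniformly in $t$, $\displaystyle\int_0^t(\hat m-m)\,dF_X=\frac1n\sum_i\varepsilon_iI\{X_i\le t\}+o_P(n^{-1/2})$.*

*(c) $\hat\sigma^2=n^{-1}\sum_i\varepsilon_i^2+o_P(n^{-1/2})$.*

Apart from the last bound in (a), these facts are standard; compare Müller, Schick and Wefelmeyer (2004, Section 4).

**Proof of Lemma A.2.** (a) Let $\omega$ be a fixed Lipschitz function vanishing outside $[-1,1]$. Let $\xi_1,\dots,\xi_N$, $N\le n$, be i.i.d. and independent of the covariates, with $|\xi_i|\le A$ and $E\xi_i^2\le C$. With probability at least $1-n^{-2}$,
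$$\sup_x\Big|\frac1{nh}\sum_{i\le N}\big(\omega(u_i)\xi_i-E[\omega(u_i)\xi_i]\big)\Big|\le C\big(r\sqrt{N/n}+Ar^2\big). \tag{A.4}$$
Indeed, $\omega(u_i)\xi_i$ has variance at most $Ch$, so Bernstein's inequality gives the bound on a grid of mesh $n^{-2}$. Moving to the nearest grid point costs at most $CA(nh)^{-2}\le CAr^2$. The total mean subtracted in (A.4) is at most $C|E\xi_1|N/n$ in absolute value.

We apply (A.4) three times.

- The choice $\xi_i=1$ gives $\|\hat\Gamma-\Gamma\|\le Cr$ and $\sup_x(nh)^{-1}\sum_i|K(u_i)|\le C$.
- Take $\xi_i=\varepsilon_iI\{|\varepsilon_i|\le n^{1/4}\}$. By the fourth moment condition, $|E\xi_1|\le Cn^{-3/4}$, and $\xi_i=\varepsilon_i$ for all $i$ with probability tending to one. Since $n^{1/4}r\to0$, we obtain $\|\zeta\|\le Cr$.
- Given $\mathcal F_j$, take $\xi_i=\varepsilon_i$, $i\in B_j$. Their mean is $O(\tau^{-3})$. A union bound over $j$ gives $\max_j\|\zeta_j\|\le C(r/\sqrt M+\tau r^2+\tau^{-3}/M)\le C\eta$.

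Now $\hat m(x)$ is the first component of $\hat\Gamma(x)^{-1}(nh)^{-1}\sum_i\kappa(u_i)Y_i$. For $|u_i|\le1$,
$$Y_i=m(x)+hm'(x)u_i+\varepsilon_i+O(h^2).$$
Therefore $\|\hat m-m-\gamma\zeta\|\le C(h^2+r^2)\le C\eta$, and (a) follows.

(b) Let $W(t)=n^{-1/2}\sum_i\varepsilon_iI\{X_i\le t\}$ for $t\in\mathbb R$. We have $\int_0^1|f_X\gamma-(1,0)|\,dx\le Ch$, $\|\zeta\|=O_P(r)$ and $hr=o(n^{-1/2})$. So, up to a uniform $o_P(1)$ term, $\sqrt n\int_0^t(\hat m-m)\,dF_X$ equals
$$\sqrt n\int_0^t(1,0)\zeta(x)\,dx=\int K(u)\big(W(t+hu)-W(hu)\big)\,du.$$
By Donsker's theorem, $W$ is asymptotically equicontinuous. Since $W(0)=0$, the last integral is $W(t)+o_P(1)$ uniformly in $t$.

(c) By (a),
$$\hat\sigma^2-\frac1n\sum_i\varepsilon_i^2=-\frac2n\sum_i\varepsilon_i(\gamma\zeta)(X_i)+O_P(\eta+r^2).$$
The first term on the right has the form $\sum_{i,l}c_{il}\varepsilon_i\varepsilon_l$. The coefficients depend only on the covariates and satisfy $|c_{il}|\le C/(n^2h)$. In its square, at most $3n^2$ terms have nonzero mean. Its second moment is therefore $O((nh)^{-2})=o(n^{-1})$. $\square$

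Let $\Psi$ consist of the functions $e\mapsto I\{e>y\}$, $y\in\mathbb R$, together with $e\mapsto e^+$. All are nondecreasing. For $\psi\in\Psi$ put
$$\Lambda_\psi(s)=E\psi(\varepsilon_1-s),\qquad a_\psi(e)=\psi(e)-\Lambda_\psi(0)+\Lambda_\psi'(0)e.$$
The derivative $\Lambda_\psi'(s)$ is $-f(y+s)$ or $F(s)-1$. Hence $\Lambda_\psi'$ and $\Lambda_\psi''$ are bounded uniformly in $\psi$. Suppressing $(t,\psi)$ in the notation, define
$$\varphi_g(x,e)=\psi\big(e+m(x)-g(x)\big)I\{x\le t\},\qquad\text{so that}\qquad P_0\varphi_g=\int_0^t\Lambda_\psi(g-m)\,dF_X. \tag{A.5}$$
For a set $B$ of indices, let
$$D_B(g,\tilde g)=\sup_{t,\psi}\Big|\sum_{i\in B}\big[(\varphi_g-\varphi_{\tilde g})(X_i,\varepsilon_i)-P_0(\varphi_g-\varphi_{\tilde g})\big]\Big|.$$
We omit $B$ when it is the whole sample.

**Lemma A.3** *Fix $B\subset\{1,\dots,n\}$ and bounded measurable $g,\tilde g$ with $\|g-\tilde g\|\le\rho\le1$. Let the pairs indexed by $B$ be i.i.d. with law $P_0$ or $Q$. Then, with probability at least $1-n^{-2}$,*
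$$D_B(g,\tilde g)\le C\big(\sqrt{|B|\rho\log n}+\log n+|B|n^{-2/3}\big).$$

**Proof of Lemma A.3.** Each $\Delta=\varphi_g-\varphi_{\tilde g}$ satisfies $|\Delta|\le1$. Since $\psi$ is monotone,
$$P_0\Delta^2\le P_0|\Delta|\le\int|\Lambda_\psi(g-m)-\Lambda_\psi(\tilde g-m)|\,dF_X\le C\rho.$$
Also $Q\le2P_0$ and $|Q\Delta-P_0\Delta|\le Cn^{-2/3}$. The last term in the asserted bound thus allows us to center under the sampling law.

Cut the $t$-axis at the $l/n$-quantiles of $X_1$, $0<l<n$. Cut the $y$-axis at those of $Y_1-g(X_1)$ and of $Y_1-\tilde g(X_1)$. All three distributions are taken under $P_0$ and are continuous. This divides the parameters $(t,\psi)$ into $O(n^2)$ cells, where for $\psi(e)=e^+$ only $t$ varies. The functions $\Delta$ from one cell coincide outside a set of $P_0$-probability at most $3/n$.

Apply Bernstein's inequality to one $\Delta$ from each cell and to the indicator of each exceptional set. The chosen centered sums are at most $C(\sqrt{|B|\rho\log n}+\log n)$. Each exceptional set contains at most $C\log n$ observations, so the centered sums vary by at most $C\log n$ within a cell. $\square$

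**Lemma A.4** *Uniformly in $t\in[0,1]$ and $\psi\in\Psi$,*
$$\frac1{\sqrt n}\sum_i\big(\psi(\hat\varepsilon_{i,I})-E\psi(\varepsilon_1)\big)I\{X_i\le t\}=W_n[a_\psi](t)+o_P(1). \tag{A.6}$$
*The same holds with $\hat\varepsilon_i$ in place of $\hat\varepsilon_{i,I}$.*

**Proof of Lemma A.4.** Of the map $T$ we use only (A.2), and only for functions within $O(r)$ of $m$. The identity map also satisfies (A.2), so the argument proves both assertions.

Put $\hat g=T\hat m$ and $g_0=Tm$. Let $g_j^\pm=Tm_j\pm C_1\eta$ for a sufficiently large constant $C_1$. By (A.2) and Lemma A.2(a), with probability tending to one,
$$g_j^-\le\hat g\le g_j^+\qquad\text{and}\qquad\|g_j^\pm-g_0\|\le Cr,\qquad j=1,\dots,M.$$
On this event $\varphi_{g_j^+}\le\varphi_{\hat g}\le\varphi_{g_j^-}$. By (A.5), the $P_0$-means of the two outer functions differ by at most $C\eta$. Hence
$$D_{B_j}(\hat g,g_0)\le\max_\pm D_{B_j}(g_j^\pm,g_0)+C|B_j|\eta.$$

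Given $\mathcal F_j$, the functions $g_j^\pm$ are fixed. So Lemma A.3 applies conditionally, on the $\mathcal F_j$-measurable event $\{\|g_j^\pm-g_0\|\le Cr\}$. The failure probabilities add up to at most $2M/n^2$. Sum over $j$, using $\sum_j|B_j|^{1/2}\le\sqrt{nM}$ and $D_{B_0}(\hat g,g_0)\le2|B_0|$. By (A.1),
$$D(\hat g,g_0)=O_P\big(\sqrt{nMr\log n}+M\log n+n^{1/3}+n\eta\big)=o_P(\sqrt n).$$

The function $g_0$ is not random. Lemma A.3 with $\rho=Cb$ therefore gives $D(g_0,m)=o_P(\sqrt n)$, and so $D(\hat g,m)=o_P(\sqrt n)$.

It remains to evaluate the mean. Taylor's formula in (A.5), followed by (A.2) and Lemma A.2(b), gives, uniformly in $t$ and $\psi$,
$$\begin{aligned}
P_0(\varphi_{\hat g}-\varphi_m)&=\Lambda_\psi'(0)\int_0^t(\hat g-m)\,dF_X+O_P\big((r+b)^2\big)\\
&=\frac{\Lambda_\psi'(0)}n\sum_i\varepsilon_iI\{X_i\le t\}+o_P(n^{-1/2}).
\end{aligned}$$
Together with the bound on $D(\hat g,m)$, this is (A.6). $\square$

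### A.2 Proof of main results

**Proof of Theorem 4.1.** Write $\simeq$ for equality up to a uniform $o_P(1)$ term, and put
$$W_n^\circ[a](t)=W_n[a](t)-F_X(t)W_n[a](1)=\frac1{\sqrt n}\sum_ia(\varepsilon_i)\big(I\{X_i\le t\}-F_X(t)\big).$$
For centered $a$, this process has covariance $Ea(\varepsilon_1)^2\,c_X(s,t)$. It is uncorrelated with every $W_n[\tilde a](1)$.

We shall express each of the six processes as a finite linear combination of terms $W_n[a](t)$ and $F_X(t)W_n[a](1)$. Such a combination is asymptotically tight by Donsker's theorem. Its finite-dimensional distributions converge by the central limit theorem. It is therefore enough to find the combination and read off its covariance.

*(i), (ii) and (iv).* For $\psi(e)=I\{e>0\}$ and $\psi(e)=e^+$, the function $a_\psi$ is $a_S$ and $a_V$, respectively. Apply Lemma A.4 to the $\hat\varepsilon_{i,I}$, and at $t=1$ to the $\hat\varepsilon_i$. Since $\hat F_X\simeq F_X$, we obtain
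$$S_n\simeq W_n[a_S]\ \text{ under (A5)},\qquad \tilde S_n\simeq W_n^\circ[a_S],\qquad \tilde V_n\simeq W_n^\circ[a_V].$$

*(iii).* Under (A6), $E\varepsilon_1^+=\sigma/\sqrt{2\pi}$ and $a_V(e)=|e|/2-\sigma/\sqrt{2\pi}$. Put $a_\sigma(e)=(e^2-\sigma^2)/(\sigma\sqrt{8\pi})$. Lemma A.2(c) and the delta method give $\sqrt n(\hat\sigma-\sigma)/\sqrt{2\pi}\simeq W_n[a_\sigma](1)$. Thus
$$V_n(t)\simeq W_n[a_V](t)-F_X(t)W_n[a_\sigma](1).$$
The normal moments $E|\varepsilon_1|=\sigma\sqrt{2/\pi}$, $E|\varepsilon_1|^3=2\sigma^3\sqrt{2/\pi}$ and $E\varepsilon_1^4=3\sigma^4$ yield
$$Ea_\sigma(\varepsilon_1)^2=E[a_V(\varepsilon_1)a_\sigma(\varepsilon_1)]=\frac{\sigma^2}{4\pi}.$$
This gives the covariance. With $f(0)=1/(\sigma\sqrt{2\pi})$, the same moments give the stated values of $v_S$ and $v_V$.

*(v) and (vi).* Write $a_y$ for $a_\psi$ when $\psi=I\{\cdot>y\}$. We have
$$F(e)I\{e>0\}=pI\{e>0\}+\int_0^\infty I\{e>y\}\,dF(y),\qquad a_R=pa_S+\int_0^\infty a_y\,dF(y). \tag{A.7}$$
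Integrating (A.6) over $y$ shows that it also holds for $\psi(e)=F(e)I\{e>0\}$, with $a_R$ on the right. Put
$$G_n(t,y)=\frac1n\sum_iI\{X_i\le t,\ \hat\varepsilon_{i,I}\le y\},\qquad \alpha_n(y)=\sqrt n\big(G_n(1,y)-F(y)\big).$$
Then $\hat R_{i,I}=F(\hat\varepsilon_{i,I})+n^{-1/2}\alpha_n(\hat\varepsilon_{i,I})$. Let $\bar R_n$ be $R_n$ with $\frac12(1-p^2)$ in place of $\frac38$. It follows that
$$\bar R_n(t)\simeq W_n[a_R](t)+\int_{(0,\infty)}\alpha_n(y)\,G_n(t,dy). \tag{A.8}$$
By Lemma A.4 and the Glivenko–Cantelli theorem, $G_n(t,y)\simeq F_X(t)F(y)$. Lemma A.4 also gives
$$\alpha_n(y)\simeq-W_n[a_y](1)=\frac1{\sqrt n}\sum_i\big(I\{\varepsilon_i\le y\}-F(y)+f(y)\varepsilon_i\big). \tag{A.9}$$

We may replace $G_n(t,dy)$ in (A.8) by $F_X(t)\,dF(y)$, by the step function argument familiar from the Wilcoxon statistic. Fix $\vartheta>0$. The density $f$ is Lipschitz and integrable, so it vanishes at infinity. By (A.9) and Donsker's theorem, $\sup|\alpha_n|=O_P(1)$. Moreover, there is a fixed partition of $(0,\infty)$ into $L$ intervals such that, with probability at least $1-\vartheta$ for large $n$, $\alpha_n$ oscillates by at most $\vartheta$ on each of them. On this event the replacement costs at most
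$$2\vartheta+2L\sup_y|\alpha_n(y)|\,\sup_{t,y}|G_n(t,y)-F_X(t)F(y)|=2\vartheta+o_P(1).$$
Since $\vartheta$ is arbitrary, the cost is $o_P(1)$.

By (A.7) and (A.9), $\int_0^\infty\alpha_n\,dF\simeq pW_n[a_S](1)-W_n[a_R](1)$. Hence
$$\bar R_n(t)\simeq W_n^\circ[a_R](t)+pF_X(t)W_n[a_S](1).$$
Under (A5) we have $p=\frac12$ and $R_n=\bar R_n$, which proves (v).

Finally, Lemma A.4 gives $\sqrt n(\hat F(0)-p)\simeq-W_n[a_S](1)$. Therefore
$$\tilde R_n(t)=\bar R_n(t)+\frac{\sqrt n}2\big(\hat F(0)^2-p^2\big)\hat F_X(t)\simeq W_n^\circ[a_R](t),$$
which proves (vi). $\square$

### A.3 Kernels $k$ that change sign

The sign of $k$ entered only through Lemma A.1. For signed $k$, we construct nonrandom maps $T^-\le T\le T^+$ such that $T^\pm$ satisfy (A.2) for functions within $O(r)$ of $m$. The proof of Lemma A.4 then gives (A.6) for the residuals from $T^-\hat m$ and from $T^+\hat m$, with the same right side. Since each $\psi$ is monotone, (A.6) follows for $T\hat m$, and Section A.2 applies unchanged.

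Let $g,\tilde g$ be within $O(r)$ of $m$. The last condition in (A3), together with $h\le n^{-1/4}$, gives $r=o(b)$.

*Uniform distance.* In
$$H_g(y)=\int k(z)P(g(U)+bz\le y)\,dz,$$
the probability lies between $\mu(y-2b)$ and $\mu(y+2b)$. Thus $|H_g-\mu|\le Cb$ everywhere, and $H_g=\mu$ outside $[m(0)-2b,m(1)+2b]$. The distribution function
$$H_g^*(y)=\min\Big\{1,\sup_{s\le y}H_g(s)\Big\}$$
inherits both properties, and its quantile function is $Tg$. Since $m'$ is bounded, there is a constant $c$ with $\mu(y-cb)\le H_g^*(y)\le\mu(y+cb)$ for all $y$. Hence $\|Tg-m\|\le cb$.

*Lipschitz property.* In (2.1), only those $v$ with $|m(v)-y|\le2b$ contribute to $H_g(y)-H_{\tilde g}(y)$ or to its derivative. They form a set of length $O(b)$. Therefore
$$|H_g-H_{\tilde g}|\le C\|g-\tilde g\|,\qquad |H_g'-H_m'|\le Cr/b\to0.$$
On $J_0=(m(0)+b,\,m(1)-b)$ we have $H_m'(y)=\int k(z)\mu'(y-bz)\,dz=\mu'(y)+O(b)$. So $H_g'\ge1/C$ there. Let
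$$J=\{x:\ m(0)+(c+1)b<m(x)<m(1)-(c+1)b\}.$$
For $x\in J$, both $Tg(x)$ and $T\tilde g(x)$ lie in $J_0$, and $H_g(Tg(x))=x=H_{\tilde g}(T\tilde g(x))$. Consequently $|Tg-T\tilde g|\le C\|g-\tilde g\|$ on $J$.

*Integrals.* The function $H_g$ increases on $J_0$ and is everywhere within $Cb$ of $\mu$. Hence $H_g^*=H_g$ except within $O(b)$ of $m(0)$ and $m(1)$, and $\int|H_g^*-H_g|\le Cb^2$. Integration by parts gives
$$E\Phi_t(Tg(U))=\int\Phi_t\,dH_g^*=\int k(z)E\Phi_t(g(U)+bz)\,dz+O(b^2).$$
Apply (A.3) with $\rho=Cb$ on both sides. Since $\int k=1$ and $\int zk(z)\,dz=0$, we obtain $\sup_t|\int_0^t(Tg-g)\,dF_X|\le Cb^2$.

Now set $T^\pm g=Tg$ on $J$ and $T^\pm g=m\pm cb$ elsewhere. These functions enclose $Tg$. They differ from it by $O(b)$, and only on a set of length $O(b)$. Thus $T^\pm$ satisfy all three bounds in (A.2). $\square$

## B References

M. G. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

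M. Birke and H. Dette (2007). *Testing strict monotonicity in nonparametric regression.* Math. Meth. Statist. 16, 110–123.

M. Birke and H. Dette (2008). *A note on estimating a smooth monotone regression by combining kernel and density estimates.* J. Nonparam. Statist. 20, 679–691.

M. Birke and N. Neumeyer (2010). *Testing monotonicity of regression functions – an empirical process approach.* SFB 823 Discussion Paper 09/2010. Journal version: Scand. J. Statist. 40 (2013), 438–454.

M. Birke, N. Neumeyer and S. Volgushev (2016). *The independence process in conditional quantile location-scale models and an application to testing for monotonicity.* arXiv:1609.07696.

A. W. Bowman, M. C. Jones and I. Gijbels (1998). *Testing monotonicity of regression.* J. Comput. Graph. Statist. 7, 489–500.

Q. Chen, V. Syrgkanis and M. Austern (2022). *Debiased machine learning without sample-splitting for stable estimators.* arXiv:2206.01825.

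V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). *Double/debiased machine learning for treatment and structural parameters.* Econom. J. 21, C1–C68.

V. Chernozhukov, I. Fernández-Val and A. Galichon (2009). *Improving point and interval estimators of monotone functions by rearrangement.* Biometrika 96, 559–575.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

S. Ghosal, A. Sen and A. W. van der Vaart (2000). *Testing monotonicity of regression.* Ann. Statist. 28, 1054–1082.

P. Hall and N. E. Heckman (2000). *Testing for monotonicity of a regression mean by calibrating for linear functions.* Ann. Statist. 28, 20–39.

H. L. Koul (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models.* 2nd ed., Springer, New York.

E. H. Lieb and M. Loss (2001). *Analysis.* 2nd ed., American Mathematical Society, Providence.

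U. U. Müller, A. Schick and W. Wefelmeyer (2004). *Estimating the error distribution function in nonparametric regression.* Technical report, arXiv:1810.01645.

N. Neumeyer (2007). *A note on uniform consistency of monotone function estimators.* Statist. Probab. Lett. 77, 693–703.

N. Neumeyer and I. Van Keilegom (2009). *Change-point tests for the error distribution in nonparametric regression.* Scand. J. Statist. 36, 518–541.

A. Schick (1986). *On asymptotically efficient estimation in semiparametric models.* Ann. Statist. 14, 1139–1151.

W. Stute (1997). *Nonparametric model checks for regression.* Ann. Statist. 25, 613–641.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
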